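# Minimax-Optimal Federated Class-Incremental Learning via Pooled Residual Statistics Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Class-Incremental Learning (FCIL) with a frozen backbone can be solved by ridge regression, but exact aggregation requires each client to upload an $M\times M$ Gram matrix. Guan et al. (2025) proposed STSA-E to avoid this upload and stated an $O(t/n)$ bound on its plug-in error after $t$ stages and $n$ samples. We show that this bound is false as stated, and we determine the best error that any protocol can achieve.

Our protocol, **P**ooled **R**esidual **S**tatistics **A**ggregation (PRSA), uses one $B$-bit message per client and stage. Suppose that $K$ clients each hold $N$ samples per stage, that there are $c$ roughly balanced classes, and that the ridge parameter is $\lambda n$. If the label-count matrices have rank at most $r$, the minimax plug-in error is

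$$
\Theta\left(\frac{1}{n\sqrt{\lambda^3(1+c\lambda)}}\left(\frac1{\sqrt B}+\frac1B\sqrt{\frac{rMN}{K}}\right)\right)
$$

throughout an explicit range of $B$ and $\lambda$, with absolute constants. Up to a factor $\log K$, the rank can be replaced by one plus the $\chi^2$-radius of the clients' label distributions.

## 1. Introduction

Federated Learning trains a common model on data that remain with their owners (McMahan et al., 2017). In FCIL, new classes also arrive over time, and old samples cannot be revisited. With fixed features, both difficulties can be removed by adding feature statistics across clients and stages. This is the basis of Spatial-Temporal Statistics Aggregation (STSA) (Guan et al., 2025). Its variant STSA-E saves communication by estimating the Gram matrix from class sums. The later FedRAN (Arockiaraj et al., 2026) uploads low-rank summaries instead.

The available guarantees leave two gaps. ① **The stated rate of STSA-E does not hold.** Its error can be of order $n^{-1/2}$, because the estimated covariance has only as many degrees of freedom as there are uploaded means. ② **The optimal rate is unknown.** Spectral bounds for low-rank summaries control all directions simultaneously, which is more than prediction requires. They also ignore that clients with similar labels hold similar Gram matrices. We therefore ask: *how closely can a server reproduce the centralized classifier from short messages, and how does the answer depend on label skew?*

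In this paper, we answer this question with PRSA. Clients send three-bit codes of random measurements of their Gram matrices. The server pools the codes across clients to build increasingly accurate pilot estimates, and uses each pilot to decode the next group of measurements. The final Gram error is Gaussian up to a small remainder. Adding imaginary noise of the same variance then cancels the bias of matrix inversion.

Our contributions are as follows:

- We give a counterexample to Theorem 3.3 of Guan et al. (2025), with the exact limit law of the error (Proposition 1).
- We bound the plug-in error of PRSA for every label partition (Theorem 2). At equal upload size, the bound improves polynomially on the worst-case error of STSA-E and on the worst-case guarantees of FedRAN and distributed covariance sketches.
- We prove a matching lower bound for all protocols (Theorem 4). It is simultaneously sharp in the sample size, dimension, budget, ridge parameter, label rank, and numbers of clients, stages and classes.

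## 2. Method

### 2.1. Problem Definition

Stage $s\in\{1,\dots,t\}$ introduces $c_s$ new, nonempty classes, and $c=\sum_sc_s$. Client $k\in\{1,\dots,K\}$ holds $(L_s)_{ki}$ samples of class $i$. We call the fixed matrices $(L_s)_{s\le t}$ the *label table*. Write $n_{s,k}$ for the size of client $k$ at stage $s$, $n_s$ for the size of stage $s$, $n^{(i)}$ for the size of class $i$, and $n$ for the total.

**Assumption 1 (Data Structure).** The feature vectors are independent. Those of class $i$ have a common, unknown law supported in the unit ball of $\mathbb R^M$.

This is the label-skew model of Guan et al., conditioned on the labels, with the norm bound imposed on each sample.

Let $X$ and $Y$ be the joint feature and one-hot label matrices. For $\gamma=\lambda n>0$, put

$$
G=X^\top X,\qquad C=X^\top Y,\qquad W^\star=(G+\gamma I)^{-1}C .
$$

The *plug-in error* of a classifier $W$ is

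$$
\operatorname{Err}(W)=\frac1n\|XW-XW^\star\|_F .
$$

In a *$B$-bit protocol*, each client sends $B$ bits per stage. A message may depend on the client's current data, the label table, public randomness and earlier messages. The server has unlimited memory and computation. PRSA does not use earlier messages, and Remark 2 removes its need for public counts.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\kappa_0,\kappa_1$ are sufficiently large absolute constants.

**Measures of Label Skew.** Let $\nu_s^2$ be the sum of the $\operatorname{rank}(L_s)$ largest numbers among $n_{s,1}^2,\dots,n_{s,K}^2$. Let

$$
\Phi_s=\inf_q\max_k\sum_i\frac{(L_s)_{ki}^2}{q_i},
$$

where $q$ ranges over positive probability vectors. Lemma 9 shows that $\Phi_s\le\nu_s^2$. If each client has $N$ samples and label distribution $\pi_k$, then

$$
\nu_s^2=N^2\operatorname{rank}(L_s),\qquad
\Phi_s=N^2\Big(1+\inf_q\max_k\chi^2(\pi_k\|q)\Big).
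$$

Thus $\Phi_s$ is close to $N^2$ when the label distributions are close in $\chi^2$-divergence, even if $L_s$ has full rank.

### 2.2. The Plug-in Error of STSA-E

Let $K'$ be the number of clients, including dummy clients. Consider a class with overall mean $\bar x$, client means $\bar x_k$ and client counts $n_k^{(i)}$. After rearrangement, its contribution to the STSA-E Gram estimate is

$$
n^{(i)}\bar x\bar x^\top+\frac{n^{(i)}-1}{K'-1}\sum_{k=1}^{K'}n_k^{(i)}(\bar x_k-\bar x)(\bar x_k-\bar x)^\top. \tag{1}
$$

Theorem 3.3 of Guan et al. bounds the error of the resulting classifier $W_E$ by

$$
O\left(\frac{K'+1}{K'-1}\cdot\frac{t}{n(\lambda^2+1)}\right). \tag{2}
$$

**Proposition 1 (Counterexample).** *Let every feature equal $0$ or $e_1$ with probability $1/2$ each, and let $\gamma=n$. Give each of $K'\ge2$ clients the same number of samples from every class. As this number grows,*

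$$
\sqrt n\,\operatorname{Err}(W_E)\ \Rightarrow\ \frac{|\chi-1|}{3\sqrt{2c}\,(5+\chi)},
\qquad \chi\sim\frac{\chi^2_{c(K'-1)}}{c(K'-1)} .
$$

**Remark 1.** This example satisfies Assumptions 1–2 of Guan et al., yet $n\operatorname{Err}(W_E)\to\infty$ in probability. Hence (2) fails both in expectation and with high probability. **Appendix A** gives the proof and identifies an erroneous step in the original argument.

### 2.3. Pooled Residual Statistics Aggregation (PRSA)

Fix a stage and ignore clients without data. Write $L=L_s$ and $n_k=n_{s,k}$, and let $G_k$ be the local Gram matrix. A *standard Gaussian matrix* means a standard Gaussian vector in the space of symmetric $M\times M$ matrices with the Frobenius inner product. Matrix projections use this inner product. Put $\ell_K=\lceil\log_2(2K)\rceil$.

**Residual Pass.** A pass has a length $a$, scales $h_k>0$ and an integer parameter $\tau\ge1$. Public randomness supplies fresh independent standard Gaussian matrices $A_{k1},\dots,A_{ka}$. Client $k$ encodes each $\langle A_{kl},G_k\rangle$ with the three-bit code of Lemma 6, using parameters $(h_k,\tau)$.

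Given a pilot matrix $P_k$, the server decodes an unbiased estimate $\hat z_{kl}$ of $\langle A_{kl},G_k-P_k\rangle$. It then forms

$$
\hat G_k=P_k+\frac1a\sum_{l=1}^a\hat z_{kl}A_{kl},
\qquad
\sigma_k^2=\frac1{a^2}\sum_{l=1}^a\hat z_{kl}^2 . \tag{3}
$$

**Spatial Pooling.** Start from $P_k=0$ and run $J=\lceil\log_2n_s\rceil$ passes, of lengths $a_j=\lceil2^{j-J}B/30\rceil$. After each pass, update the pilots and then the scales. One of the following rules is used throughout the stage.

*Rule A.* Take $\tau=1$ and start from $h_k=8n_k$. Let $\Pi$ be the orthogonal projector onto the column space of $(L_{ki}/h_k)_{k,i}$. Replace $P_k$ by the projection of

$$
\sum_{k'}\frac{h_k\Pi_{kk'}}{h_{k'}}\hat G_{k'}
$$

onto $\{P\succeq0:\operatorname{tr}P\le n_k\}$. Then set

$$
h_k^2\leftarrow h_k^2/4+64n_k+\kappa_1Mn_k^2\Pi_{kk}/a .
$$

*Rule B.* Take $\tau=\ell_K$ and a common scale, initially $h=n_s$. Replace $(P_k)_k$ by the projection of $(\hat G_k)_k$ onto

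$$
\Big\{\Big(\sum_iL_{ki}T_i\Big)_k:\ T_i\succeq0,\ \operatorname{tr}T_i\le1\Big\}.
$$

Then set

$$
h^2\leftarrow h^2/4+64n_s+\kappa_1\ell_KM\Phi_s/a .
$$

**Temporal Aggregation.** Run a final pass of length $\lceil B/30\rceil$, with no projection. Add $\sum_k\hat G_k$ to a running matrix $\hat G$, and add $\sum_k\sigma_k^2$ to a running scalar $\sigma^2$.

Clients also send their class sums, rounded uniformly on $[-n_s,n_s]$ with $\lfloor B/(2c_sM)\rfloor$ bits per entry. Empty sums are taken to be zero. The server adds these across clients and appends them to $\hat C$.

**Classifier Update.** The server draws an independent standard Gaussian matrix $\Gamma'$ and returns

$$
W_t=\operatorname{Re}\big[(\hat G+\gamma I+\mathrm i\sigma\Gamma')^{-1}\hat C\big],
\qquad \mathrm i=\sqrt{-1}. \tag{4}
$$

It returns zero if the matrix is singular.

**Discussion.** The scales depend only on the counts, and encoding never uses the pilots. All passes therefore fit in one message. They contain at most $B/10+J+1$ measurements, which is at most $B/6$ when $B\ge15(J+1)$. The measurements and the class sums then take at most $B/2$ bits each.

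## 3. Guarantees

### 3.1. Main Results

Define

$$
v=\sum_{s=1}^t\min\left\{\frac{n_s}{B}+\frac{M\nu_s^2}{B^2},\ \ \frac{\ell_Kn_s}{B}+\frac{\ell_K^2M\Phi_s}{B^2}\right\}. \tag{5}
$$

At each stage, PRSA uses Rule A if the first expression is smaller, and Rule B otherwise.

**Theorem 2 (PRSA plug-in error).** *Suppose that Assumption 1 holds and that $B\ge\kappa_0M(\max_sc_s)\log(2nM+\gamma)$. For $\rho>0$, put*

$$
\omega^2=\min\Big\{\frac n\rho,\ \frac{\sum_i(n^{(i)})^2}{\rho^2}\Big\}.
$$

*There is an event $\mathcal E$, which may involve auxiliary randomness, such that*

$$
\mathbb P(\mathcal E^c)\le\mathbb P\big(\lambda_{\min}(G)+\gamma<\rho\big)+O\Big(\frac{Mv}{\rho^2}\Big)
$$

*and*

$$
\big(\mathbb E[\operatorname{Err}(W_t)^2\mathbf 1_{\mathcal E}]\big)^{1/2}\lesssim\frac\omega\rho\sqrt{\frac vn}. \tag{6}
$$

The choice $\rho=\gamma$ requires no eigenvalue condition. The proof is in **Appendix B**.

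**Remark 2.** If messages consist of real numbers, as in STSA-E, clients can send their counts, class sums and measurements exactly. The counts then need not be public. With Rule B, Theorem 2 holds with

$$
v=\frac nB+\frac M{B^2}\sum_s\Phi_s
$$

whenever $B\ge15(\log_2n+2)$, and each message has at most $c_s(M+1)+B/6$ numbers.

Call a label table *regular* if every stage has $c_0$ classes, every client has $N$ samples per stage, and $n^{(i)}\le4n/c$ for all $i$. Then $n=tKN$ and $c=tc_0$. Put

$$
\varepsilon_r=\frac1{\sqrt B}+\frac1B\sqrt{\frac{rMN}{K}} .
$$

**Corollary 3 (Regular tables).** *Suppose that the table is regular and every $L_s$ has rank at most $r$. For $\rho=(\lambda+\mu)n$ with $\mu\ge0$, the bound in (6) is*

$$
O\left(\frac{\varepsilon_r/\sqrt c}{n(\lambda+\mu)^2}\right).
$$

**Remark 3.** The argument of Guan et al. uses $\lambda_{\min}(G)\ge\mu n$ and treats $\mu$ as a constant. Corollary 3 then has the form of (2), with $t$ replaced by $\varepsilon_r/\sqrt c$. This factor is smaller until $N$ reaches the order $ct^2KB^2/(rM)$.

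For a family $\mathcal L$ of tables, define the minimax error

$$
\mathfrak R(\mathcal L)=\sup_{L\in\mathcal L}\ \inf\big\{\epsilon:\ \text{some $B$-bit protocol has }\mathbb P(\operatorname{Err}\le\epsilon)\ge0.9\text{ for all class laws}\big\}.
$$

Let $\mathcal L_r^{\rm rank}$ consist of the regular tables with $\operatorname{rank}(L_s)\le r$ for all $s$. Let $\mathcal L_r^\chi$ consist of those with $\Phi_s\le rN^2$ for all $s$.

**Theorem 4 (Minimax plug-in error).** *Let $t\ge2$, and let $r$ be an integer with $2\le r\le\min\{K,c_0\}$. Suppose that*

$$
\kappa_0c_0M\log(2nM+\gamma)\le B\le\frac{M\min\{M,N\}}{\kappa_0},
\qquad
\gamma\ge\kappa_0\Big(\frac{nM}B+\log M\Big). \tag{7}
$$

*Then*

$$
\mathfrak R(\mathcal L_r^{\rm rank})\asymp\frac{\varepsilon_r}{n\sqrt{\lambda^3(1+c\lambda)}},
\qquad
\mathfrak R(\mathcal L_r^{\rm rank})\le\mathfrak R(\mathcal L_r^\chi)\lesssim\ell_K\,\mathfrak R(\mathcal L_r^{\rm rank}).
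$$

*PRSA attains both upper bounds. For the lower bound, $B\ge c_0M$ suffices in place of the first inequality in (7).*

**Remark 4.** The budget range runs from the cost of sending the class sums to a constant fraction of the number of entries in the local data or Gram matrix, whichever is smaller. Taking $r=\min\{K,c_0\}$ covers all regular tables. For $\lambda=1$ and fixed $B$ with $\kappa_0c_0M\le B\le M^2/\kappa_0$, the lower bound shows that *no* protocol attains (2) as $N\to\infty$. The proof is in **Appendix C**.

### 3.2. Further Analysis

**Comparison at Equal Communication.** Take $\gamma=n$ and a regular table with $\Phi_s\le rN^2$. Let each client upload $O(mM)$ real numbers per stage, where $c_0\le m\le\min\{M,N\}$. For STSA-E with $K_D$ dummy clients, $m=c_0K_D$.

| Method | Order of $\sqrt{cn}\,\operatorname{Err}$ |
|---|---|
| STSA-E, on the example of Proposition 1 | $\dfrac1{\sqrt{tKm}}$ |
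| FedRAN, worst case of the first term of its bound | $\dfrac1m$ |
| Covariance sketch of Huang et al. (2021), up to logarithms | $\dfrac1{m\sqrt{tK}}$ |
| **PRSA** | $\dfrac{\sqrt r}{mK\sqrt{tM}}+\dfrac1{\sqrt{nmM}}$ |

The middle rows come from spectral Gram errors of order $n/m$ and $n/(m\sqrt{tK})$, converted by the resolvent identity. PRSA gains a factor of order $\sqrt{M\min\{K/r,N/m\}}$ over the better of them.

**Effect of Label Skew.** For fixed $n$, the first PRSA term is proportional to $\sqrt r/K$. When clients hold disjoint classes, this is the usual averaging gain $K^{-1/2}$. When their label distributions have bounded $\chi^2$-radius, pooling improves it to $K^{-1}$.

## 4. Related Work

**Analytic Federated Learning.** Fed3R (Fanì et al., 2024) and STSA aggregate exact ridge statistics. FedCOF (Goswami et al., 2024) estimates class covariances from client means, as (1) does. FedRAN is the closest later work on this FCIL problem. It proves deterministic bounds in terms of discarded eigenvalues, which need no independence assumption and can be small when the spectrum decays quickly. We know of no earlier matching bounds for the plug-in error under label skew.

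**Sketching and Debiasing.** Shi and Phillips (2021) analyze deterministic ridge sketches, and Huang et al. (2021) give randomized distributed covariance sketches. Preserving one quadratic form is known to be cheaper than preserving all of them (Andoni et al., 2016). In particular, a $\sqrt M/B$ error scale appears in the compression of quantum states by Gosset and Smolin (2019). Liu and Schäfer (2026) debias sketched ridge regression by bootstrap and extrapolation.

Several ingredients of PRSA adapt known ideas:

- Estimating the residual of a coarse approximation is the principle of Hutch++ (Meyer et al., 2021).
- Our code is a multiscale version of modulo quantization with side information (Mayekar et al., 2020).
- The projection estimates use the standard nuclear-norm argument (Koltchinskii et al., 2011).
- Cancelling Gaussian bias with imaginary noise goes back to Stefanski (1989).
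- The $\chi^2$-radius corresponds to the order-two information radius of Sibson (1969).

## 5. Conclusion and Future Work

We determined the minimax plug-in error of communication-limited FCIL in the range (7) and quantified its dependence on label skew. The results are theoretical: we report no experiments, the constants are not optimized, and dense measurements cost $O(BM^2)$ operations per client. Open questions include faster measurements, smaller ridge parameters, the necessity of the factor $\log K$, and the optimal error for each individual label table.

## Appendix A. Proof of Proposition 1

Only the first coordinate is nonzero, so the true and estimated Gram matrices reduce to scalars $G$ and $G_E$. The law of large numbers gives

$$
G/n\to1/2,\qquad \|C\|_F/n\to1/(2\sqrt c).
$$

By the central limit theorem, the sum over clients in (1) converges in law to $\chi^2_{K'-1}/4$, independently across classes. Hence $G_E/n\Rightarrow(1+\chi)/4$. By Slutsky's theorem,

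$$
\sqrt n\operatorname{Err}(W_E)
=\sqrt{\frac Gn}\,\frac{\|C\|_F}{n}\left|\frac1{G_E/n+1}-\frac1{G/n+1}\right|
\Rightarrow\frac1{2\sqrt{2c}}\left|\frac4{5+\chi}-\frac23\right| .
$$

This is the stated limit, and it is positive almost surely. ∎

**Remark.** Lemma 3.5 of Guan et al. asserts that the centered scatter matrix of $n$ Gaussian samples has expected squared Frobenius norm $\frac{n-1}{n}(\operatorname{tr}\Sigma)^2$. That matrix has mean $(n-1)\Sigma$, so the expectation is at least $(n-1)^2\|\Sigma\|_F^2$.

## Appendix B. Estimation Guarantee of PRSA

**Notation.** We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{L^2}$ for the root mean square of a scalar random variable. A standard Gaussian matrix satisfies $\mathbb E\|\Gamma\|_2^2\lesssim M$ (Vershynin, 2018, Section 4.4). The auxiliary Lemmas 6–9 follow the main proofs.

**Proposition 5 (Gram error).** *After adjoining auxiliary randomness, $\hat G-G=\sigma\Gamma+R$, where $\Gamma$ is standard Gaussian and independent of the pair (data, $\sigma$), and*

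$$
\mathbb E\sigma^2+\mathbb E\|R\|_F^2\lesssim v .
$$

*Proof.* Fix a stage. Let $S_i=\mathbb E[xx^\top]$ for class $i$, and put $Z_k=G_k-\sum_iL_{ki}S_i$.

Each centered summand $\xi=xx^\top-S_i$ satisfies $\mathbb E\|\xi\|_F^2\le1$ and $\|\xi\|_F^2\le2$. Expanding the fourth power and using independence gives, for deterministic $\alpha_k$,

$$
\mathbb E\Big\|\sum_k\alpha_kZ_k\Big\|_F^4\le3\Big(\sum_k\alpha_k^2n_k\Big)^2. \tag{8}
$$

For a given pass, put $E_k=\hat G_k-G_k$ and

$$
u_k=\frac1a\,\mathbb E\left[\tau4^{-\tau}h_k^2+\tau\|G_k-P_k\|_F^2+\frac{\|G_k-P_k\|_F^4}{h_k^2}\right].
$$

Lemma 7, applied conditionally on the data and pilots, gives

$$
\mathbb E\Big\|\sum_k\alpha_kE_k\Big\|_2^2\lesssim M\sum_k\alpha_k^2u_k. \tag{9}
$$

**Rule A.** We prove by induction over passes that

$$
h_k^2\ge64n_k,\qquad \mathbb E\|P_k-G_k\|_F^4\le h_k^4 .
$$

This holds initially because $\|G_k\|_F\le n_k$. Whenever it holds, $u_k\lesssim h_k^2/a$.

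Fix $k$ and put $\alpha_{k'}=h_k\Pi_{kk'}/h_{k'}$. The definition of $\Pi$ gives

$$
\sum_{k'}\alpha_{k'}L_{k'i}=L_{ki},\qquad
\sum_{k'}\alpha_{k'}^2h_{k'}^2=h_k^2\Pi_{kk}.
$$

The matrix being projected is therefore $G_k+Z'+E'$, where

$$
Z'=\sum_{k'}\alpha_{k'}Z_{k'}-Z_k,\qquad E'=\sum_{k'}\alpha_{k'}E_{k'} .
$$

Let $\Delta$ be the new pilot minus $G_k$. Both matrices belong to the constraint set, so $\Delta$ has nuclear norm at most $2n_k$. The projection inequality yields

$$
\|\Delta\|_F^2\le\langle Z'+E',\Delta\rangle\le\|Z'\|_F\|\Delta\|_F+2n_k\|E'\|_2 .
$$

Thus $\|\Delta\|_F^2\le\|Z'\|_F^2+4n_k\|E'\|_2$. By (8), (9) and $n_{k'}\le h_{k'}^2/64$,

$$
\big\|\,\|\Delta\|_F^2\,\big\|_{L^2}
\le\frac{h_k^2}8+O\Big(n_kh_k\sqrt{M\Pi_{kk}/a}\Big)
\le\frac{h_k^2}4+\frac{\kappa_1Mn_k^2\Pi_{kk}}a .
$$

This closes the induction. Since $0\le\Pi_{kk}\le1$ and $\operatorname{tr}\Pi=\operatorname{rank}L$, we also have $\sum_kn_k^2\Pi_{kk}\le\nu_s^2$.

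**Rule B.** The induction hypothesis is now

$$
\Big\|\sum_k\|P_k-G_k\|_F^2\Big\|_{L^2}\le h^2 .
$$

It holds initially. Since $K\le4^{\ell_K}$, it implies $\sum_ku_k\lesssim\ell_Kh^2/a$.

Write the new pilots as $P_k'=\sum_iL_{ki}T_i$, and put $\Delta_k=\sum_iL_{ki}(T_i-S_i)$. The tuple $(\mathbb EG_k)_k$ is feasible, and each $T_i-S_i$ has nuclear norm at most two. Hence

$$
\sum_k\|\Delta_k\|_F^2\le\sum_k\langle Z_k,\Delta_k\rangle+2\sum_i\Big\|\sum_kL_{ki}E_k\Big\|_2 .
$$

Using $2\langle Z_k,\Delta_k\rangle\le\|Z_k\|_F^2+\|\Delta_k\|_F^2$ and $P_k'-G_k=\Delta_k-Z_k$, we obtain

$$
\sum_k\|P_k'-G_k\|_F^2\le4\sum_k\|Z_k\|_F^2+8\sum_i\Big\|\sum_kL_{ki}E_k\Big\|_2. \tag{10}
$$

For every positive probability vector $q$, Cauchy–Schwarz gives

$$
\sum_i\Big(\sum_kL_{ki}^2u_k\Big)^{1/2}\le\Big(\sum_ku_k\sum_i\frac{L_{ki}^2}{q_i}\Big)^{1/2}.
$$

The left side is therefore at most $(\Phi_s\sum_ku_k)^{1/2}$. By (8) and (9), the right side of (10) has $L^2$ norm at most

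$$
4\sqrt3\,n_s+O\Big(h\sqrt{\ell_KM\Phi_s/a}\Big)\le\frac{h^2}4+64n_s+\frac{\kappa_1\ell_KM\Phi_s}a .
$$

This closes the induction.

**Final Pass.** For Rule A, put $e=\sum_kh_k^2$ and $\Psi=\nu_s^2$. For Rule B, put $e=h^2$ and $\Psi=\ell_K\Phi_s$. In both cases, the value $e_j$ after pass $j$ satisfies

$$
e_0\le64n_s^2,\qquad e_j\le e_{j-1}/4+64n_s+\kappa_1M\Psi/a_j .
$$

Since $4^J\ge n_s^2$ and $\sum_j4^{j-J}/a_j\le60/B$, it follows that

$$
e_J\lesssim n_s+M\Psi/B .
$$

The final pass has $\sum_ku_k\lesssim\tau e_J/B$, which is at most a constant times the corresponding summand of (5).

Condition on all data and pilots. The final passes of all clients and stages are then independent, and Lemma 7 with all coefficients equal to one proves the claim. ∎

**Remark.** With exact measurements, the proof of Lemma 7 allows $u_k=\mathbb E\|G_k-P_k\|_F^2/a$. The argument for Rule B then applies with $\ell_K$ replaced by one, and $\hat C=C$. Together with the next proof, this gives Remark 2.

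**Proof of Theorem 2.** We may assume $\rho\le n+\gamma$, since otherwise the empty event works. Put $H=G+\gamma I$ and $Z=\sigma(\Gamma+\mathrm i\Gamma')$, and define

$$
\mathcal E=\{H\succeq\rho I,\ \|Z\|_2\le\rho/4,\ \|R\|_F\le\rho/4\}.
$$

Proposition 5 and Markov's inequality give the stated bound on $\mathbb P(\mathcal E^c)$.

If $H\succeq\rho I$, then

$$
\|XH^{-1}\|_F\le\sqrt n/\rho,\qquad \|H^{-1}C\|_F\le\omega. \tag{11}
$$

The second inequality follows from $\|C\|_F^2\le\sum_i(n^{(i)})^2$ and

$$
\rho\|W^\star\|_F^2\le\operatorname{tr}(Y^\top XH^{-1}X^\top Y)\le n .
$$

Next, let $b=B/(M\max_sc_s)$. At most $n$ local class sums are nonempty, so

$$
\|\hat C-C\|_F\le2n^2\sqrt M\,2^{-b/2}.
$$

Also $\sqrt v\ge(bM)^{-1/2}$ and $\omega\ge(n+\gamma)^{-1}$. The assumption on $B$ thus gives $\|\hat C-C\|_F\le\omega\sqrt v$.

The matrix inverted in (4) is $H+Z+R$. On $\mathcal E$, the resolvent identity gives

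$$
\begin{aligned}
X(H+Z+R)^{-1}\hat C-XW^\star
={}&X(H+Z+R)^{-1}(\hat C-C)\\
&-X(H+Z+R)^{-1}R(H+Z)^{-1}C\\
&+X\big[(H+Z)^{-1}-H^{-1}\big]C .
\end{aligned}
$$

By (11) and Lemma 8(a), the first two terms have total Frobenius norm

$$
O\big(\sqrt n\,\omega(\sqrt v+\|R\|_F)/\rho\big).
$$

For the third term, drop the restriction on $R$ and apply Lemma 8(b) conditionally on the data and $\sigma$. Its second moment on $\mathcal E$ is $O(nv\omega^2/\rho^2)$.

Taking real parts cannot increase the error. Using $\mathbb E\|R\|_F^2\lesssim v$ and dividing by $n$ proves (6). ∎

**Proof of Corollary 3.** We have $\nu_s^2\le rN^2$, so $v/n\le\varepsilon_r^2$. Also $\sum_i(n^{(i)})^2\le4n^2/c$. Substitute these into (6). ∎

**Lemma 6 (Three-bit code).** *Fix $h>0$ and an integer $\tau\ge1$. Using shared randomness, an encoder holding $y\in\mathbb R$ can send three bits from which a decoder holding any $y'\in\mathbb R$ computes $\hat z$ with the following properties. The law of $\hat z$ depends only on $z=y-y'$, and*

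$$
\mathbb E\hat z=z,\qquad
\mathbb E\hat z^2\lesssim\tau4^{-\tau}h^2+\tau z^2+z^4/h^2 .
$$

*Proof.* Rescale so that $h=2^\tau$. Let $\psi$ have period eight, with $\psi(x)=x$ on $[-2,2]$ and $\psi(x)=4-x$ on $[2,6]$. Put

$$
f_0=\psi,\qquad f_j(x)=\psi(x)-\tfrac12\psi(2x)\quad(j\ge1).
$$

Each $f_j$ is $8$-periodic, is affine between consecutive integers, and satisfies $|f_j|\le3$. For $j\ge1$, it vanishes on $[-1,1]$. Telescoping gives

$$
\sum_{j\ge0}2^jf_j(z/2^j)=\lim_{j\to\infty}2^j\psi(z/2^j)=z. \tag{12}
$$

Draw a public level $j$ with probability $p_j=1/(2\tau)$ for $0\le j<\tau$ and $p_j=2^{\tau-j-2}$ for $j\ge\tau$. Draw an independent public $\theta$, uniform on $[0,1)$.

The encoder sends $\lfloor y/2^j+\theta\rfloor$ modulo eight. The decoder then knows

$$
d=\lfloor y/2^j+\theta\rfloor-\lfloor y'/2^j+\theta\rfloor
$$

modulo eight, and outputs $\hat z=2^jf_j(d)/p_j$.

Given $j$, we have $d=\lfloor z/2^j+\theta'\rfloor$, where the fractional part $\theta'$ of $y'/2^j+\theta$ is uniform. Thus $d$ is an unbiased rounding of $z/2^j$, and $\mathbb E[f_j(d)\mid j]=f_j(z/2^j)$. Unbiasedness follows from (12).

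If $j\ge1$ and $2^j\ge|z|$, then $|d|\le1$ and $\hat z=0$. Consequently,

$$
\mathbb E\hat z^2\le9\sum_{j=0\text{ or }2^j<|z|}\frac{4^j}{p_j}\lesssim\tau(1+z^2)+\frac{|z|^3}h .
$$

Finally, $|z|^3/h\le z^2+z^4/h^2$. ∎

**Lemma 7 (One pass).** *Fix matrices $G_k,P_k$ and real coefficients $\alpha_k$, and form (3) independently for each $k$. The parameters $a,\tau$ may depend on $k$. Put $\delta_k=\|G_k-P_k\|_F$ and $\sigma^2=\sum_k\alpha_k^2\sigma_k^2$. After adjoining auxiliary randomness,*

$$
\sum_k\alpha_k(\hat G_k-G_k)=\sigma\Gamma+R,
$$

*where $\Gamma$ is standard Gaussian and independent of $\sigma$, and*

$$
\mathbb E\sigma^2+\mathbb E\|R\|_F^2\lesssim\sum_k\frac{\alpha_k^2}a\Big(\tau4^{-\tau}h_k^2+\tau\delta_k^2+\frac{\delta_k^4}{h_k^2}\Big).
$$

*Proof.* Write $G_k-P_k=\delta_kU_k$ with $U_k$ symmetric and $\|U_k\|_F=1$. Decompose $A_{kl}=g_{kl}U_k+A_{kl}^\perp$ orthogonally.

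By Lemma 6, the conditional law of $\hat z_{kl}$ given $A_{kl}$ depends only on $g_{kl}$. Hence $(g_{kl},\hat z_{kl})$ is independent of $A_{kl}^\perp$.

Take fresh standard normal variables $g'_{kl}$, and put $A'_{kl}=g'_{kl}U_k+A_{kl}^\perp$. These are independent standard Gaussian matrices, independent of all the $\hat z_{kl}$. Conditioning on the latter shows that

$$
\sum_{k,l}\frac{\alpha_k}a\hat z_{kl}A'_{kl}=\sigma\Gamma
$$

with $\Gamma$ as claimed. When $\sigma=0$, use a fresh Gaussian matrix. The remainder is

$$
R=\sum_{k,l}\frac{\alpha_k}a\big[\hat z_{kl}(g_{kl}-g'_{kl})-\delta_k\big]U_k .
$$

Its summands are independent. They are centered because $\mathbb E[\hat z_{kl}\mid g_{kl}]=\delta_kg_{kl}$. Each bracket has variance at most $\mathbb E[\hat z_{kl}^2(g_{kl}^2+1)]$. Applying Lemma 6 conditionally on $g_{kl}$ bounds both this quantity and $\mathbb E\hat z_{kl}^2$ as required. ∎

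**Lemma 8 (Inversion).** *Let $H\succeq\rho I$, $X$, $C$ and $\sigma$ be fixed.*

*(a) Every complex matrix $Z$ with $\|Z\|_2\le\rho/2$ satisfies*

$$
\|X(H+Z)^{-1}\|_F\le2\|XH^{-1}\|_F,\qquad
\|(H+Z)^{-1}C\|_F\le2\|H^{-1}C\|_F .
$$

*(b) Let $Z=\sigma(\Gamma+\mathrm i\Gamma')$ for independent standard Gaussian matrices $\Gamma,\Gamma'$. Put $f(Z)=X(H+Z)^{-1}C$ and $\Omega=\{\|Z\|_2\le\rho/4\}$. Then*

$$
\mathbb E\big[\|f(Z)-f(0)\|_F^2\mathbf 1_\Omega\big]\le32\sigma^2\|XH^{-1}\|_F^2\|H^{-1}C\|_F^2 .
$$

*Proof.* Part (a) follows from the Neumann series and

$$
(H+Z)^{-1}=H^{-1}(I+ZH^{-1})^{-1}=(I+H^{-1}Z)^{-1}H^{-1}.
$$

For (b), assume $\sigma>0$. Both the law of $Z$ and the event $\Omega$ are invariant under $Z\mapsto e^{\mathrm i\theta}Z$. On $\Omega$, the map $\zeta\mapsto f(\zeta Z)$ is holomorphic near the closed unit disc. Its mean value property gives

$$
\mathbb E[f(Z)\mid\Omega]=f(0).
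$$

A standard Gaussian measure conditioned on a convex body satisfies $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ for smooth real $\varphi$ (Brascamp and Lieb, 1976). Apply this in the variables $(\Gamma,\Gamma')$ to the real and imaginary parts of every entry of $f$.

The derivative with respect to $\Gamma$ in direction $A$ is $-\sigma PAQ$, where $P=X(H+Z)^{-1}$ and $Q=(H+Z)^{-1}C$. The derivative with respect to $\Gamma'$ has the same norm. Summing $\|PAQ\|_F^2$ over an orthonormal basis of all real matrices gives $\|P\|_F^2\|Q\|_F^2$. The sum over a basis of symmetric matrices is no larger.

The squared gradients therefore sum to at most $2\sigma^2\|P\|_F^2\|Q\|_F^2$, and (a) completes the proof. ∎

**Lemma 9.** *For every stage, $\Phi_s\le\nu_s^2$.*

*Proof.* The minimax theorem and optimization over $q$ give

$$
\sqrt{\Phi_s}=\max_p\sum_i\Big(\sum_kp_kL_{ki}^2\Big)^{1/2},
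$$

where $p$ ranges over probability vectors. Fix $p$, let $A_{ki}=\sqrt{p_k}L_{ki}$, and let $\Pi$ project onto the column space of $A$.

The $k$th entry of any unit vector in this space is at most $\sqrt{\Pi_{kk}}$ in absolute value. Pairing each nonzero column $A_i$ with $A_i/\|A_i\|$ gives

$$
\sum_i\|A_i\|\le\sum_k\sqrt{p_k}\,n_k\sqrt{\Pi_{kk}}\le\Big(\sum_kn_k^2\Pi_{kk}\Big)^{1/2}\le\nu_s . \qquad∎
$$

## Appendix C. Proof of Theorem 4

### C.1. Upper Bounds

Apply Theorem 2 with $\rho=\gamma$. For regular tables,

$$
\omega^2\le\min\Big\{\frac1\lambda,\frac4{c\lambda^2}\Big\}\lesssim\frac1{\lambda(1+c\lambda)} .
$$

We have $\sqrt{v/n}\le\varepsilon_r$ on $\mathcal L_r^{\rm rank}$ and $\sqrt{v/n}\le\ell_K\varepsilon_r$ on $\mathcal L_r^\chi$.

Condition (7) gives $nM/B\ge tK\ge\ell_K$. Since $r\le K$ and $\ell_K^2\lesssim K$, both families satisfy $Mv\lesssim(nM/B)^2$. Thus $\mathbb P(\mathcal E^c)\lesssim\kappa_0^{-2}$, and Markov's inequality gives the upper bounds at confidence $0.9$.

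Lemma 9 shows that $\mathcal L_r^{\rm rank}\subseteq\mathcal L_r^\chi$. It remains to prove the lower bound for $\mathcal L_r^{\rm rank}$.

### C.2. Hard Instances

The early stages hide a random matrix in an off-diagonal block of $G$. The late stages force the classifier to reveal randomly selected columns of that matrix. We use two instances, one for each term of $\varepsilon_r$. The class laws are themselves random. This is legitimate because a guarantee for all laws also holds for their mixtures.

Fix a small absolute constant $\eta>0$, and then take $\kappa_0$ large in terms of $\eta$. Put

$$
D=\lfloor M/2\rfloor,\qquad m=\lceil B/(\eta D)\rceil,\qquad \bar N=\lfloor N/m\rfloor .
$$

The conditions $c_0M\le B\le M\min\{M,N\}/\kappa_0$ and $\gamma\ge\kappa_0nM/B$ give

$$
\eta^{-1}\le m\le D,\qquad \bar N\ge\eta^{-2},\qquad N\ge c_0,\qquad n/m\le\eta\gamma/\kappa_0. \tag{13}
$$

Let $U$ and $V$ be orthogonal coordinate subspaces, with bases $e_1,\dots,e_m$ and $e'_1,\dots,e'_D$. A stage is *even* if all clients split their samples among the classes in the same way, as evenly as possible. Such a stage has rank one, and its class sizes lie in $[n/(2c),2n/c]$.

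**Early Stages.** In the first $\lceil t/2\rceil$ stages, a set $\mathcal A$ of client-stage pairs is *active*. Each active sample equals $(e_j+y)/\sqrt2$, where $j$ is uniform on $\{1,\dots,m\}$ and $y\in V$ has coordinates $\pm D^{-1/2}$.

*Instance I.* All early stages are even, and all their clients are active. Each sample uses a fresh uniform $y$.

*Instance II.* Each early stage has $\lfloor r/2\rfloor$ active clients. Each owns $g=\max\{1,\lfloor c_0/K\rfloor\}$ private classes and splits its samples evenly among them. For each active pair $\alpha$, draw independent uniform vectors $y_{\alpha,1},\dots,y_{\alpha,m}$. A sample of that pair with index $j$ uses $y_{\alpha,j}$. The other clients split their samples identically and evenly among the remaining classes, whose features are zero.

In Instance II, at most $c_0/2$ classes per stage are private. Their sizes are at most $2N/g\le4n/c$. The other sizes are at most $K\lceil2N/c_0\rceil\le3n/c$. The rank is at most $\lfloor r/2\rfloor+1\le r$.

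**Late Stages.** The remaining stages are even, so both tables belong to $\mathcal L_r^{\rm rank}$. In each late stage, $\lfloor c_0/2\rfloor$ classes are *probes*. Their total number $p$ is at least $c/9$. Put

$$
\zeta^2=\min\{1,\eta c\lambda\},\qquad \beta=\frac{\zeta n}{2c}.
$$

Draw an independent uniform shift $d$ modulo $D$. Probe $i$ has the constant feature $(\beta/n^{(i)})e'_{d+i}$, whose norm is at most one.

Let $S$ be the $D\times p$ matrix with columns $e'_{d+i}$. Every random matrix $T$ with $D$ columns that is independent of $d$ satisfies

$$
\mathbb E\|TS\|_F^2=\frac pD\,\mathbb E\|T\|_F^2. \tag{14}
$$

The other late classes have features in $U$ with independent uniform coordinates $\pm m^{-1/2}$. They contain $n'\ge n/12$ samples.

### C.3. The Hidden Matrix

Let $G_0$ be the Gram matrix of all samples other than probes. Its $U\times V$ block is $F=\frac12\sum e_jy^\top$, summed over the active samples. Let $N_{\alpha j}$ be the number of samples of pair $\alpha$ with index $j$. Then

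$$
\mathbb E(N_{\alpha j}-\bar N)^2\le N/m+1\le4\bar N .
$$

We define an idealized contribution $F_\alpha^0$ by replacing every $N_{\alpha j}$ with $\bar N$.

- In Instance I, realize the vectors attached to $(\alpha,j)$ as the beginning of an infinite independent sequence. Row $j$ of $F^0_\alpha$ is half the sum of its first $\bar N$ terms. The entry variance is $w_0=\bar N/(4D)$.
- In Instance II, row $j$ is $\bar Ny_{\alpha,j}^\top/2$. The entry variance is $w_0=\bar N^2/(4D)$.

Put $F^0=\sum_\alpha F^0_\alpha$ and $w=|\mathcal A|w_0$. The entries of $F^0$ are independent, identically distributed scaled sums of signs. They have variance $w$ and fourth moment at most $3w^2$.

The replacement errors are centered and independent across $\alpha$. Their entrywise second moments are $\mathbb E|N_{\alpha j}-\bar N|/(4D)$ in Instance I and $\mathbb E(N_{\alpha j}-\bar N)^2/(4D)$ in Instance II. Both are at most $2\eta w_0$ by (13). Hence

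$$
\mathbb E\|F-F^0\|_F^2\le2\eta mDw. \tag{15}
$$

**Information in the Messages.** Let $\mathcal T$ be the $\sigma$-field generated by the public randomness and the early messages. We claim that

$$
\mathbb E\big\|\mathbb E[F^0\mid\mathcal T]\big\|_F^2\le2Bw. \tag{16}
$$

For every deterministic matrix $T$, we have $\mathbb Ee^{\langle T,F_\alpha^0\rangle}\le e^{w_0\|T\|_F^2/2}$. Jensen's inequality and optimization over $T$ show that every event $A$ of positive probability satisfies

$$
\big\|\mathbb E[F_\alpha^0\mid A]\big\|_F^2\le2w_0\ln\frac1{\mathbb P(A)}. \tag{17}
$$

Order the messages chronologically. The input of pair $\alpha$, including its auxiliary vectors, is independent of the public randomness and the preceding messages. Condition on those, and average (17) over the at most $2^B$ values of its message.

Let $\xi_\alpha$ be the conditional mean of $F^0_\alpha$ just after this message. The averaging gives $\mathbb E\|\xi_\alpha\|_F^2\le2w_0B\ln2$. Later messages depend only on the existing transcript and on independent inputs, so $\xi_\alpha=\mathbb E[F^0_\alpha\mid\mathcal T]$. The $\xi_\alpha$ are martingale differences, and summing their second moments proves (16).

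### C.4. Reduction from the Classifier

**A Good Event.** We first find an event $\mathcal G$ of probability at least $1-2\eta$, determined by the samples other than probes, on which

$$
\frac n{24m}\Pi_U\preceq G_0\preceq\eta\gamma I. \tag{18}
$$

Here $\Pi_U$ is the orthogonal projector onto $U$. We use two standard facts about a matrix $\Xi$ of independent signs.

1. If $\Xi$ is $n'\times m$, its singular values are $\sqrt{n'}\pm O(\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1).
2. If $\Xi$ has $D$ columns and $T$ is fixed, then $\mathbb E\|T\Xi\|_2\lesssim\|T\|_F+\sqrt D\|T\|_2$. This is the Chevet–Gordon bound (Gordon, 1985), transferred from Gaussians to signs by Jensen's inequality.

By the first fact and (13), with probability at least $1-\eta$ the late samples in $U$ have Gram matrix between $n\Pi_U/(24m)$ and $2n\Pi_U/m$.

Let $N_{\max}=\max_j\sum_\alpha N_{\alpha j}$. The binomial moment generating function gives $\mathbb EN_{\max}\le2n/m+\ln m$. The $U$-part of the early feature matrix has spectral norm at most $\sqrt{N_{\max}}$.

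Given the indices, its $V$-part has the same Gram matrix as $T\Xi/\sqrt{2D}$. Here $T$ is diagonal and lists the square roots of the multiplicities of the independently drawn vectors $y$. In particular, $\|T\|_F^2\le n$ and $\|T\|_2^2\le N_{\max}$. The second fact therefore gives

$$
\mathbb E\|X_{\rm early}\|_2\lesssim\sqrt{n/m+\log M}\lesssim\sqrt{\gamma/\kappa_0}.
$$

For large $\kappa_0$, Markov's inequality gives $\|X_{\rm early}\|_2^2\le\eta\gamma/2$ with probability at least $1-\eta$. Since $2n/m\le\eta\gamma/2$, this proves (18).

**The Probe Columns.** Put $H_0=G_0+\gamma I$ and $H=G+\gamma I$. Regarding the columns of $S$ as vectors in $\mathbb R^M$,

$$
H=H_0+S\Theta S^\top,\qquad \Theta=\operatorname{diag}(\beta^2/n^{(i)}).
$$

The probe columns of $W^\star$ are

$$
\beta H^{-1}S=\beta H_0^{-1}S\,(I-\Theta S^\top H^{-1}S). \tag{19}
$$

By (13) and the definition of $\zeta$,

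$$
\|\Theta S^\top H^{-1}S\|_2\le\frac{\zeta^2n}{2c\gamma}\Big(1+\frac cD\Big)\le\eta. \tag{20}
$$

The $U\times V$ block of the identity $H_0H_0^{-1}=I$ gives

$$
F^1:=-\gamma^2(H_0^{-1})_{UV}=\big[\gamma((H_0)_{UU})^{-1}\big]\,F\,\big[\gamma(H_0^{-1})_{VV}\big].
$$

On $\mathcal G$, both bracketed symmetric matrices have spectra in $[1-\eta,1]$. Consequently,

$$
\|F^1\|_F\le\|F\|_F,\qquad \|F^1-F\|_F\le2\eta\|F\|_F. \tag{21}
$$

For a classifier $W$, let $Q(W)$ be its block with rows in $U$ and probe columns, multiplied by $-\gamma^2/\beta$. Put

$$
Q^0=F^0S,\qquad \mathcal V=\mathbb E\|Q^0\|_F^2=mpw .
$$

The shift $d$ is independent of $(F,F^0,F^1,\mathcal G)$. Combining (14), (15) and (19)–(21) therefore gives

$$
\mathbb E\big[\|Q(W^\star)-Q^0\|_F^2\mathbf 1_{\mathcal G}\big]\lesssim\eta\mathcal V, \tag{22}
$$

with a constant independent of $\eta$. On $\mathcal G$, (18) also gives

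$$
n^2\operatorname{Err}(W)^2\ge\frac{n\beta^2}{24m\gamma^4}\|Q(W)-Q(W^\star)\|_F^2. \tag{23}
$$

### C.5. Completion of the Proof

Suppose that a protocol returns $W$ with $\mathbb P(\operatorname{Err}(W)\le\epsilon)\ge0.9$, where

$$
\epsilon^2=\frac{\eta\beta^2\mathcal V}{24mn\gamma^4}.
$$

The event $\mathcal S=\mathcal G\cap\{\operatorname{Err}(W)\le\epsilon\}$ has probability at least $0.9-2\eta$. By (22) and (23),

$$
\mathbb E\big[\|Q(W)-Q^0\|_F\mathbf 1_{\mathcal S}\big]\lesssim\sqrt{\eta\mathcal V}.
$$

Let $\bar Q=Q(W)/\|Q(W)\|_F$, with $\bar Q=0$ if $Q(W)=0$. We always have

$$
\langle\bar Q,Q^0\rangle\ge\max\big\{\|Q^0\|_F-2\|Q(W)-Q^0\|_F,\ -\|Q^0\|_F\big\}.
$$

Given $d$, the rows of $Q^0$ are independent. Each squared row norm has mean $pw$ and variance at most $2p^2w^2$. Hence $\operatorname{Var}(\|Q^0\|_F^2)\le2\mathcal V^2/m$, which implies

$$
\mathbb E\|Q^0\|_F\ge\big(1-\sqrt{2/m}\big)\sqrt{\mathcal V}.
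$$

Use the first lower bound for the inner product on $\mathcal S$ and the second on its complement. Cauchy–Schwarz then yields

$$
\mathbb E\langle\bar Q,Q^0\rangle\ge\big(1-2\sqrt{0.1+2\eta}-O(\sqrt\eta)\big)\sqrt{\mathcal V}. \tag{24}
$$

On the other hand, $\bar Q$ is determined by $\mathcal T$, the late data and $d$. The latter two are independent of the early inputs and the public randomness. By (14), (16) and $B\le\eta mD$,

$$
\mathbb E\langle\bar Q,Q^0\rangle
=\mathbb E\big\langle\bar Q,\mathbb E[F^0\mid\mathcal T]S\big\rangle
\le\sqrt{2pBw/D}\le\sqrt{2\eta\mathcal V}.
$$

Since $1-2\sqrt{0.1}>0$, this contradicts (24) for sufficiently small $\eta$.

Fix such an $\eta$. Using $p\ge c/9$ and the definitions of $\beta$ and $\zeta$, we conclude that

$$
\mathfrak R(\mathcal L_r^{\rm rank})^2\ge\epsilon^2\gtrsim\frac{w}{n^3\lambda^3(1+c\lambda)} .
$$

Finally, $m\asymp B/M$, $\bar N\asymp N/m$ and $D\asymp M$. The two instances give, respectively,

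$$
\frac wn\asymp\frac{tK\bar N}{nD}\asymp\frac1B,
\qquad
\frac wn\asymp\frac{tr\bar N^2}{nD}\asymp\frac{rMN}{KB^2}.
$$

The larger of these is at least a constant times $\varepsilon_r^2$, which proves the lower bound. ∎
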